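# HÖLDER EXPONENTS FOR THE LIMIT OF AN INEXACT MATRIX SPLITTING ALGORITHM FOR THE SYMMETRIC MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetric monotone linear complementarity problem has many solutions, errors in the subproblems of a matrix splitting algorithm can change **which solution** is found. For a symmetric regular splitting the change is at most proportional to the total error $\varepsilon$. For a general regular splitting it is $O(\varepsilon^\theta)$, where, for fixed bounds on the splitting, $\theta$ is at least of the order of the quadratic growth constant $\mu$ of the problem. The principal result is that this order is best possible, even in **fixed dimension**. For projected SOR with any relaxation factor in $(0,2)$ there are problems of one fixed order, and starting points, for which $\mu$ is arbitrarily small and the best exponent is of order $\mu$. The same holds for a splitting matrix formed from three copies of **any nonsymmetric** positive definite block and an identity of suitable order.

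**Key words.** Matrix splitting, linear complementarity problems, inexact subproblems, Hölder continuity

**Abbreviated title.** Limit of an inexact LCP algorithm

## 1. Introduction.

Let $M$ be an $n\times n$ symmetric positive semidefinite (spsd) matrix, let $q\in R^n$, and suppose that the linear complementarity problem (LCP)

$$Mx+q\ge0,\quad x\ge0,\quad x'(Mx+q)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. Then $X^*$ is also the solution set of

$$f^*:=\min_{x\ge0}f(x),\qquad f(x):=\tfrac12x'Mx+q'x. \tag{1.2}$$

A matrix splitting algorithm starts from a **regular splitting**

$$M=B+C,\qquad B-C\ \text{positive definite}, \tag{1.3}$$

and solves a sequence of LCPs with matrix $B$. Luo and Tseng [10] proved that the iterates converge when these subproblems are solved exactly. Mangasarian [12] admitted summable errors for symmetric $B$, and asked whether symmetry is the price of inexactness. As far as convergence goes, it is not. Inexact methods without symmetry were treated through error bounds in [9, 11, 13], and that technique gives Lemma 2.2 below.

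These results say that the inexact iterates reach *some* solution. We ask **how far that solution can be from the one which the exact algorithm would have found**. This matters whenever the solution itself is used, and not just its objective value. For singular linear equations the limit depends linearly on the errors, whether or not $B$ is symmetric; see Higham and Knight [6]. For the LCP with symmetric $B$, nonexpansiveness gives a Lipschitz bound. We know of no study of the question for the LCP with nonsymmetric $B$.

Here symmetry turns out to be decisive. Theorem 2.3 gives a Hölder bound for every regular splitting, with an exponent of the order of the quadratic growth constant of $f$. Our principal result, Theorem 3.4, constructs problems of fixed order and starting points for which the true exponent is that small. It covers projected successive overrelaxation (SOR), including Gauss–Seidel. It also covers matrices $B$ that differ from an identity of suitable order in three arbitrarily small entries.

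The Hölder bound adapts a known argument for limits of Lipschitz iterations [2, Proposition 1.10], [15, Lemma 1]. The construction uses the fact that oblique projections can spiral outward, which is familiar from the Skorokhod reflection problem [3, 5]. Expanding products of iteration matrices have also been used to prove instability of momentum methods [1, 4]. The task here is to make one convergent run on a convex quadratic generate such a product indefinitely, to make the expansion arbitrarily faster than the convergence, and to transfer it to the limit.

Our notation is as follows. A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and its induced matrix norm, and $e$ a vector of ones. For a real number $z$ we put $z_+=\max\{z,0\}$. Positive definite matrices need not be symmetric. For symmetric positive definite $B$ we write $\|x\|_B=(x'Bx)^{1/2}$. The principal submatrix of $B$ on an index set $S$ is $B_{SS}$. The letter $K$ denotes a constant that may change from line to line, and $i=\sqrt{-1}$.

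## 2. Hölder stability of a regular splitting.

We use the error model of [12], with no symmetry assumption and no condition other than summability.

**2.1 ALGORITHM.** *Let $x^0\ge0$, and let $h=\{h^k\}$ satisfy $|h|:=\sum_{k\ge1}\|h^k\|<\infty$. For $k=0,1,\ldots$ determine $x^{k+1}$ from*

$$w^{k+1}:=Bx^{k+1}+Cx^k+q-h^{k+1}\ge0,\quad x^{k+1}\ge0,\quad (x^{k+1})'w^{k+1}=0. \tag{2.1}$$

Fix positive constants $\beta,\gamma$ such that

$$x'(B-C)x\ge2\gamma\|x\|^2\quad\forall x,\qquad \beta\ge\max\{\|C\|,2\gamma\}. \tag{2.2}$$

Since $2B=M+(B-C)$, we have $x'Bx\ge\gamma\|x\|^2$, so (2.1) has exactly one solution.

We call $\mu>0$ a **growth constant** if

$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2 \tag{2.3}$$

for all $x\ge0$ with $f(x)-f^*$ sufficiently small. For $\bar x\in X^*$ and $x\ge0$,

$$f(x)-f^*=\tfrac12\|M^{1/2}(x-\bar x)\|^2+(M\bar x+q)'x,$$

and both terms are nonnegative. By Hoffman's theorem [7], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Hence (2.3) holds, with some $\mu$, on every level set of (1.2). Put

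$$\kappa:=\frac\beta\gamma,\qquad \sigma:=\Big(1+\frac{\gamma\mu}{8\beta^2}\Big)^{-1/2}.$$

Two consequences of (2.1) will be used repeatedly. First, let $\{y^k\}$ be an exact run ($h=0$) from any starting point, and let $\delta^k=x^k-y^k$. Complementarity gives

$$(\delta^{k+1})'B\delta^{k+1}\le(\delta^{k+1})'(h^{k+1}-C\delta^k),\qquad\text{so}\qquad \|\delta^{k+1}\|\le\kappa\|\delta^k\|+\|h^{k+1}\|/\gamma. \tag{2.4}$$

Second, if $Md=0$ and $q'd=0$, then

$$d'B(x^{k+1}-x^k)=d'(w^{k+1}+h^{k+1}). \tag{2.5}$$

The following lemma uses the technique of [11] and is included for completeness.

**LEMMA 2.2.** *The iterates of Algorithm 2.1 converge to a point $x^\infty(h)\in X^*$. There is a constant $K$ such that*

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le K\big(\operatorname{dist}(x^k,X^*)+|h|\big) \tag{2.6}$$

*whenever the right side is sufficiently small. If $h=0$ and $\mu$ is a growth constant, then $\|x^k-x^\infty(0)\|=O(\sigma^k)$.*

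*Proof.* Write $\Delta_k=f(x^k)-f^*$, $s^k=x^{k+1}-x^k$ and $\eta_k=\|h^{k+1}\|$. We have

$$\Delta_{k+1}-\Delta_k=(s^k)'(w^{k+1}+h^{k+1})-\tfrac12(s^k)'(B-C)s^k.$$

Since $(s^k)'w^{k+1}\le0$, it follows that

$$\Delta_{k+1}+\tfrac\gamma2\|s^k\|^2\le\Delta_k+\eta_k^2/(2\gamma). \tag{2.7}$$

Also $\nabla f(x^{k+1})=w^{k+1}+h^{k+1}+Cs^k$, so by convexity

$$\Delta_{k+1}\le(\beta\|s^k\|+\eta_k)\,\|x^{k+1}-\bar x\|\qquad\forall\bar x\in X^*. \tag{2.8}$$

If (2.3) holds at $x^{k+1}$, then (2.8) gives $\mu\Delta_{k+1}\le4(\beta^2\|s^k\|^2+\eta_k^2)$. Substitution in (2.7) yields

$$\sqrt{\Delta_{k+1}}\le\sigma\sqrt{\Delta_k}+\eta_k/\sqrt\gamma. \tag{2.9}$$

By (2.7), $\|s^j\|\le\sqrt{2\Delta_j/\gamma}+\eta_j/\gamma$. Thus, if (2.3) holds at all $x^j$ with $j>k$, summing (2.9) gives

$$\sum_{j\ge k}\|s^j\|\le K(\sqrt{\Delta_k}+|h|). \tag{2.10}$$

By (2.7) the iterates stay in a level set, on which (2.3) holds with some constant. Hence they converge and $\Delta_k\to0$. For $h=0$, (2.9) and (2.10) eventually hold with any given growth constant, which proves the last assertion.

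Finally, apply (2.4) to the constant run at the solution $\bar x$ nearest to $x^k$. It shows that $\|x^{k+1}-\bar x\|$ and $\|s^k\|$ are at most $K(\operatorname{dist}(x^k,X^*)+|h|)$. By (2.8), so is $\sqrt{\Delta_{k+1}}$. When this quantity is small, (2.7) keeps all later iterates in a fixed level set. Then (2.10), with $k+1$ in place of $k$, gives (2.6). ∎

We can now define the **stability exponent** at a starting point $x^0$:

$$\theta(x^0):=\sup\big\{\theta\in[0,1]\ :\ \|x^\infty(h)-x^\infty(0)\|=O(|h|^\theta)\ \text{as}\ |h|\to0\big\}.$$

**THEOREM 2.3.** *Let (1.1) be solvable with $M$ spsd, let the splitting be regular, and let $\mu$ be a growth constant. Then for every $x^0\ge0$*

$$\theta(x^0)\ge\theta_0:=\frac{\log(1/\sigma)}{\log(\kappa/\sigma)}. \tag{2.11}$$

*If $B$ is symmetric, or if $x^\infty(0)$ lies in the relative interior of $X^*$, then $\|x^\infty(h)-x^\infty(0)\|=O(|h|)$.*

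*Proof.* Let $\{y^k\}$ be the exact run from $x^0$ and $y^\infty$ its limit. By (2.4) and Lemma 2.2,

$$\|x^k-y^\infty\|\le K(\kappa^k|h|+\sigma^k). \tag{2.12}$$

For $k=\lfloor\log(1/|h|)/\log(\kappa/\sigma)\rfloor$ the right side is $O(|h|^{\theta_0})$, and (2.6) gives (2.11).

If $B$ is symmetric, then $B+C$ and $B-C$ are spsd, so $B^{-1}C$ is nonexpansive in $\|\cdot\|_B$. The first inequality of (2.4) then gives $\|\delta^{k+1}\|_B\le\|\delta^k\|_B+\|h^{k+1}\|/\sqrt\gamma$, and we sum over $k$.

If $y^\infty$ is relatively interior, its support $S$ contains the support of every solution. Hence $d=x^\infty(h)-y^\infty$ vanishes off $S$, and it satisfies $Md=0$ and $q'd=0$. By (2.6) and (2.12) there is a fixed $k$ such that, for all small $|h|$, both runs are positive on $S$ from step $k$ on. Thus $d'w^j=0$ for $j>k$ in both runs. Summing (2.5) for each run and subtracting, we obtain

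$$\gamma\|d\|^2\le d'Bd=d'B\delta^k+d'\sum_{j>k}h^j\le K\|d\|\,|h|.\qquad∎$$

For fixed $\beta,\gamma$ and $\mu\to0$ we have $\theta_0\sim\gamma\mu/(16\beta^2\log\kappa)$. This estimate allows an error to grow geometrically for as long as it is smaller than the distance to the limit, which may seem far too pessimistic for a descent method on a convex problem. We show next that it has the right order.

## 3. Sharpness for nonsymmetric splittings.

We treat two families of splittings together.

**(S)** Projected SOR: $B=L+D/\omega$, where $\omega\in(0,2)$ is given, $L$ is the strictly lower triangular part of $M$, and $D$ is its diagonal. This splitting is regular whenever $D$ is positive definite.

**(F)** A fixed block diagonal $B$, in which three blocks equal a given nonsymmetric positive definite matrix $B_*$ and all other blocks equal the number 1. In this case we put $\omega=1$.

The examples are assembled from several blocks. An *amplifier* enlarges small differences when its constraints become active in a certain order. A *clock* and some *gates* produce that order. A second, slower clock restarts them every $N$ steps, so that the run shrinks only by a fixed factor in $N$ steps while differences grow exponentially in $N$. Three last variables record the outcome in the limit.

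The amplifier and the clocks come from a regular splitting, with first matrix $B_*$, of an spsd matrix $M_*$ whose null space is a plane on which the form $u'B_*v$ is not symmetric.

In case (S), take $M_*=ee'$ of order 3 and let $B_*$ be its SOR matrix. The null vectors $u=(1,-1,0)'$ and $v=(0,1,-1)'$ satisfy $v'B_*u-u'B_*v=1$. In case (F), choose $j,l$ with $(B_*)_{jl}\ne(B_*)_{lj}$. Let $M_*$ be diagonal, with zeros in positions $j,l$ and a small positive number in the other positions.

In both cases we may choose a basis of the null space, the two columns of a matrix $V$, such that

$$V'B_*V=A:=I+aJ,\qquad a>0,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{3.1}$$

We shall need three lemmas.

**LEMMA 3.1.** *Let $B(t),Q(t),H(t),V(t)$ be continuous for small $t\ge0$, with $Q(t)$ symmetric and $Q(t)V(t)=0$. At $t=0$ suppose that $Q$ is spsd, that the two columns of $V$ are a basis of its null space, that $2B-Q$ is positive definite, and that $V'BV=A$. Put*

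$$G(t)=I-B(t)^{-1}\big(Q(t)+tH(t)\big).$$

*Then for small $t$, $G(t)$ is similar to a block diagonal matrix with two blocks. One is $I-tA^{-1}V'HV+o(t)$, and the spectral radius of the other is bounded by a constant less than 1. For each $s>0$,*

$$\lim_{t\downarrow0}G(t)^{\lfloor s/t\rfloor}=V\exp(-sA^{-1}V'HV)\,A^{-1}V'B. \tag{3.2}$$

*Matrices written without an argument are evaluated at $t=0$.*

*Proof.* Let $G_0(t)=I-B(t)^{-1}Q(t)$, and consider the projection

$$\Pi(t)=V(t)\big(V(t)'B(t)V(t)\big)^{-1}V(t)'B(t).$$

Then $G_0(t)\Pi(t)=\Pi(t)G_0(t)=\Pi(t)$. At $t=0$ the form $x'Qx$ is positive definite on the null space of $\Pi$. For $x\ne0$ in that space and $d=B^{-1}Qx$,

$$(G_0x)'Q(G_0x)=x'Qx-d'(2B-Q)d<x'Qx.$$

So $G_0$ has spectral radius less than 1 there.

Use a continuous basis consisting of the columns of $V(t)$ and a basis of the null space of $\Pi(t)$. In this basis the off-diagonal blocks of $G(t)$ are $O(t)$, and the diagonal blocks have the two stated properties. Their spectra are separated, so a similarity $I+O(t)$ removes the off-diagonal blocks and changes the diagonal ones by $O(t^2)$ [14, Chapter V]. Taking powers gives (3.2). ∎

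Given matrices $B,C$ and an index set $S$, define the linear map $y=T_Sx$ by

$$y_j=0\quad(j\notin S),\qquad (By+Cx)_j=0\quad(j\in S).$$

The next lemma provides the amplifier.

**LEMMA 3.2.** *There are a symmetric positive definite matrix, a regular splitting of it, and index sets $U_1,\ldots,U_p$ such that $T_{U_p}\cdots T_{U_1}$ has a simple eigenvalue $\Lambda_0>1$ and all its other eigenvalues have modulus less than 1. The splitting is SOR in case (S), and has $B=\operatorname{diag}(B_*,I)$ in case (F).*

*Proof.* Choose $m$ so large that $\psi=2\pi/m$ satisfies $\cos\psi+a\sin\psi>1$. Put $b_j=(\cos j\psi,\sin j\psi)'$ and choose vectors $g_j$ with $V'g_j=Jb_j$. Consider the matrix of the quadratic form

$$u'M_*u+\sum_{j=1}^m\big(z_j-\sqrt t\,g_j'u\big)^2, \tag{3.3}$$

split as in the statement. At $t=0$ we have $B=\operatorname{diag}(B_*,I/\omega)$, so the splitting is regular for small $t$.

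Let $S$ consist of all indices except that of $z_j$. On the subspace $z_j=0$, the map $T_S$ acts as $I-B_{SS}^{-1}M_{SS}$. Here $M_{SS}=Q(t)+tH$, where $Q(t)$ is the matrix of (3.3) without its $j$th square and $H$ is that of $(g_j'u)^2$. Lemma 3.1 applies, with $V(t)$ obtained by appending to $V$ the rows $\sqrt t\,g_l'V$, $l\ne j$.

One initial application of $T_S$ brings any vector into this subspace, and at $t=0$ it leaves $V'B_*u$ unchanged. Hence, as $t\downarrow0$, the power $T_S^{1+\lfloor s/t\rfloor}$ tends to the map

$$(u,z)\mapsto\big(VE_j(s)A^{-1}V'B_*u,\ 0\big),\qquad E_j(s)=\exp\big(-sA^{-1}Jb_j(Jb_j)'\big).$$

The matrix $A^{-1}Jb_j(Jb_j)'$ annihilates $b_j$, and it has the eigenvector $A^{-1}Jb_j$ with a positive eigenvalue. Since $b_j'Ab_j=1$, it follows that $E_j(s)\to b_jb_j'A$ as $s\to\infty$.

Now compose these powers for $j=1,\ldots,m$. Let first $t\downarrow0$ and then $s\to\infty$. Because $A^{-1}V'B_*V=I$, the composition tends to a matrix of rank one with trace

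$$\prod_{j=1}^m b_{j+1}'Ab_j=(\cos\psi+a\sin\psi)^m>1.$$

The eigenvalue assertion therefore holds for some large $s$ and small $t$. It persists, as does regularity, when a sufficiently small positive multiple of $I$ is added to the matrix of (3.3). ∎

We turn to the clocks. Let $H=(B_*+B_*')/2$, so that $V'HV=I$. For $t>0$, split the positive definite matrix $M_*+tH$ by SOR in case (S), and with $B=B_*$ in case (F). Lemma 3.1 applies. The data are analytic in $t$ and $A$ has the distinct eigenvalues $1\pm ia$. Hence the two eigenvalues of $G(t)$ near 1, and their eigenvectors, are analytic in $t$ [8, Chapter II]. They are

$$\lambda(t)=1-\frac t{1+ia}+O(t^2),$$

with an eigenvector $\zeta(t)$, and its conjugate. The argument $\varphi(t)=at/(1+a^2)+O(t^2)$ of $\lambda(t)$ is strictly increasing near 0. So for every large integer $N$ there is a $t_N$ such that, with $r_N:=|\lambda(t_N)|$,

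$$\varphi(t_N)=\frac{2\pi}N,\qquad t_N\sim\frac{2\pi(1+a^2)}{aN},\qquad r_N^N\to\exp(-2\pi/a). \tag{3.4}$$

The block with $t=t_N$ is the **clock of period $N$**. Its linear iteration has the trajectory $\operatorname{Re}(\lambda^k\zeta)$. Every sequence $r_N^k\cos(2\pi k/N+\chi)$ is a linear function of this trajectory.

A **gate** is a block of order one with $M=1$ and $B=1/\omega$. A **cascade** of blocks $(B_j,M_j)$ is a pair

$$B=\operatorname{diag}(B_j),\qquad C=\operatorname{diag}(M_j-B_j)+F,$$

where $F$ is any strictly block upper triangular matrix. Thus each block may be driven by arbitrary linear functions of later blocks. The sum $B+C$ is not symmetric; this will be repaired in the proof of Theorem 3.4.

For the time being we take $q=0$ and leave the clock variables unconstrained. Call a step $x^k\to x^{k+1}$ **strict** if $w=Bx^{k+1}+Cx^k$ vanishes at the clock indices and if, at every other index $j$, one of $x_j^{k+1},w_j$ is zero and the other is positive. Then $x^{k+1}=T_{S_{k+1}}x^k$, where $S_{k+1}$ consists of the clock indices and the indices of the positive components of $x^{k+1}$. A strict run is a sequence of strict steps.

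**LEMMA 3.3.** *There is an integer $\nu$, depending only on $\omega$, such that for all large $N$ the following two cascades exist. Each consists of gates followed by the clock of period $N$. Each has a strict run $r_N^k\hat x^k$, defined for all integers $k$, with $\hat x^k$ of period $N$.*

*(a) A cascade with $\nu+1$ gates, one of which is nonzero exactly when $k\equiv-1\pmod N$.*

*(b) A cascade with $2N$ gates, in which every sequence of the form $r_N^k$ times an $N$-periodic sequence is a linear function of the gates at time $k$.*

*Proof.* After division by powers of $r_N$, a gate obeys

$$z^{k+1}=(\tau z^k+g^k)_+,\qquad \tau=(1-\omega)/r_N, \tag{3.5}$$

where the input $g^k$ is any linear function of the later normalized blocks. Its steps are strict when the argument in (3.5) is never zero. For large $N$ we have $|\tau|\le\tau_0:=(1+|1-\omega|)/2<1$. By contraction, an $N$-periodic input then has a unique $N$-periodic output.

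Choose $\nu$ with $\cos(\pi/\nu)>\tau_0$, and take $\nu$ gates with inputs

$$\cos(2\pi k/N+\chi+2\pi j/\nu),\qquad j=1,\ldots,\nu.$$

Going back to the last zero output, we see that each argument in (3.5) has the form $\sum_{l=0}^{l_0}\tau^lg^{k-l}$, with $l_0<N$ or $l_0=\infty$. These finitely many expressions are sinusoids in $\chi$ with nonzero amplitudes $|\sum_{l=0}^{l_0}(\tau\exp(-2\pi i/N))^l|$. Choose $\chi$ so that none vanishes.

The sum $b^k$ of the $\nu$ outputs is always positive. Indeed, at each time some input exceeds $\tau_0$. Moreover $\tau z^k\ge-\tau_0$, because the outputs are at most 1 when $\tau<0$.

The $N$ points $(\cos(2\pi k/N),\sin(2\pi k/N))/b^k$ are distinct. Hence there is a linear function $g^k$ of the normalized clock such that $g^k/b^k$ attains its maximum $\bar g$ at only one residue $k_0$. Give a further gate the input $g^k-(\bar g-\delta)b^k$. For small $\delta>0$ its output is $\delta b^{k_0}$ when $k\equiv k_0+1$ and zero otherwise, and its steps are strict. A shift of time proves (a).

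For (b), repeat the construction with $N$ in place of $\nu$. The first $N$ outputs are then the time shifts of one sequence, so $b^k$ is constant. We may therefore use $g^k=\cos(2\pi(k-k_0)/N)$ for each residue $k_0$. The resulting $N$ outputs span the $N$-periodic sequences. ∎

We are now in a position to prove the principal result.

**THEOREM 3.4.** *In each of the cases (S) and (F) there are an integer $n$ and positive constants $\beta,\gamma,c_1,c_2$, depending only on $\omega$ or on $B_*$, with the following property. For arbitrarily small values of $\mu>0$ there are an LCP (1.1) of order $n$ and a starting point $x^0\ge0$ such that:*

*(i) $M$ is spsd, $X^*$ is a half-line, and $\mu$ is a growth constant;*

*(ii) the splitting is regular and satisfies (2.2);*

*(iii) $c_1\mu\le\theta(x^0)\le c_2\mu$.*

*The upper bound holds even if errors are allowed in the first subproblem only.*

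*Proof.* **Step 1: Driving the amplifier.** Extend the sets $U_k$ of Lemma 3.2 with period $p$. Fix a large multiple $P$ of $p$ and put $r=r_P$. Place the amplifier in front of the cascade of Lemma 3.3(b) with period $P$.

We prescribe the state of the amplifier at time $k$ to be $r^k$ times the indicator vector of $U_k$. We prescribe its $w$-vector to be $r^k$ times the indicator vector of the complement. The input needed for this is $r^k$ times a $P$-periodic sequence, so the gates can supply it. We obtain a cascade $(B_f,C_f)$, which we call fast, with a strict run $u^k$ satisfying $u^{k+P}=r^Pu^k$.

**Step 2: Restarting.** Let $N$ be a large multiple of $P$ and put $\rho_0=r_N^N$. Append to the fast cascade the cascade of Lemma 3.3(a) with period $N$, which we call slow. The total number of variables does not depend on $N$.

Define $\bar x^k$ as follows. Its slow part is the run of Lemma 3.3(a). Its fast part at time $jN+k$, $0\le k<N$, is $\rho_0^ju^k$. Let $z>0$ be the value at time $N-1$ of the distinguished gate of Lemma 3.3(a). Couple that gate to the fast variables by the column

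$$z^{-1}C_f(\rho_0u^{-1}-u^{N-1})$$

of $F$. This coupling acts only in the steps that end at multiples of $N$. It makes the fast part of $w^N$ equal to $\rho_0(B_fu^0+C_fu^{-1})$. Hence $\bar x^k$ is a strict run with $\bar x^{k+N}=\rho_0\bar x^k$. Its index sets $S_k$ have period $N$ and restrict to $U_k$ on the amplifier.

The matrix $\Phi=T_{S_N}\cdots T_{S_1}$ is block upper triangular. Its diagonal blocks are:

- $(T_{U_p}\cdots T_{U_1})^{N/p}$ for the amplifier;
- numbers of modulus at most $|1-\omega|^N$ for the gates;
- $G(t_P)^N$ and $G(t_N)^N$ for the clocks.

As $N\to\infty$, all eigenvalues of $\Phi$ tend to zero except a simple eigenvalue $\Lambda_0^{N/p}$ and a double eigenvalue $\rho_0\to\exp(-2\pi/a)$. The former has a unit eigenvector $v$ supported on the amplifier. Being in the range of $T_{S_N}$, it vanishes off $S_N$.

Choose $\alpha_0>0$ so small that the following holds.

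**(A)** For $0\le\alpha\le\alpha_0$, the vector $\bar x^0+\alpha v$ is positive at the nonclock indices of $S_N$, and successive application of $T_{S_1},\ldots,T_{S_N}$ to it produces strict steps.

By Lemma 3.3(b), some linear function of the fast gates takes the value $v'u^k+r^k\alpha_0/2$ at $u^k$ for every $k$. Subtracting $v'x$ from it, we obtain a linear function $\ell'x$ with the following property.

**(B)** $\ell'\bar x^k>0$ for $0\le k<N$, and $\ell'(\bar x^0+\alpha_0v)<0$.

Since (A) need only be checked at $\alpha=0$ and $\alpha=\alpha_0$, properties (A) and (B) amount to finitely many strict inequalities.

**Step 3: Making $M$ symmetric.** Keep $N$ fixed, and let the parameter $t$ of the slow clock vary near $t_N$. For $\epsilon>0$ let $M^c(\epsilon,t)$ be the symmetric matrix with diagonal blocks $M_j$ and with blocks $\epsilon^{l-j}F_{jl}$ for $j<l$. Split it with $B=\operatorname{diag}(B_j)$ in case (F). In case (S) use its SOR matrix, which is $\operatorname{diag}(B_j)$ plus the blocks of $M^c$ below the diagonal.

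Let $E=\operatorname{diag}(\epsilon^{-j}I)$. The similarity $X\mapsto E^{-1}XE$ turns the upper blocks of $M^c$ into $F_{jl}$ and the lower blocks into $\epsilon^{2(l-j)}F_{jl}'$. Thus $(E^{-1}BE,E^{-1}CE)$ extends continuously to $\epsilon=0$, where it is the cascade of Step 2 with clock parameter $t$. A positive diagonal change of variables preserves strict steps, so we may work with this pair. Let $\Phi(\epsilon,t)$ be its product $T_{S_N}\cdots T_{S_1}$, with the index sets of Step 2.

Near $(0,t_N)$, the two eigenvalues of $\Phi(\epsilon,t)$ close to $\rho_0$ have a continuous real spectral projection. Normalize $\zeta(t)$ so that the slow clock component of $\bar x^0$ is $\operatorname{Re}\zeta(t_N)$. Extend $\operatorname{Re}\zeta(t)$ and $\operatorname{Im}\zeta(t)$ by zeros, apply the projection, and let the results be the columns of $Z(\epsilon,t)$.

At $\epsilon=0$, block triangularity shows that the slow clock components of these columns are still $\operatorname{Re}\zeta(t)$ and $\operatorname{Im}\zeta(t)$. Hence $Z$ is a basis of the invariant plane near $(0,t_N)$. Its first column at $(0,t_N)$ is $\bar x^0$, since both vectors lie in that plane and have the same slow clock component. Moreover

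$$\Phi(\epsilon,t)Z(\epsilon,t)=Z(\epsilon,t)R(\epsilon,t),\qquad R_{21}(0,t)=-|\lambda(t)|^N\sin N\varphi(t),$$

with $R$ a continuous $2\times2$ matrix. The function $R_{21}(0,t)$ changes sign at $t_N$. By the intermediate value theorem, for small $\epsilon$ there is a $t(\epsilon)$ with $R_{21}(\epsilon,t(\epsilon))=0$, and $t(\epsilon)\to t_N$ as $\epsilon\to0$.

For these parameters the first column of $Z$ is an eigenvector of $\Phi$. It tends to $\bar x^0$, and its eigenvalue $\rho$ tends to $\rho_0$. The simple eigenvalue also persists, as a real number $\Lambda$ with an eigenvector tending to $v$. Both eigenvectors vanish off $S_N$, so (A) and (B) persist for small $\epsilon$.

Fix such an $\epsilon$, undo the change of variables, and keep the names $\bar x^k,v,\ell,\Phi$. For the splitting of the symmetric matrix $M^c$ we now have a strict run with (A), (B) and

$$\bar x^{k+N}=\rho\bar x^k,\qquad \Phi v=\Lambda v,\qquad \exp(-4\pi/a)\le\rho<1,\qquad \Lambda\ge\Lambda_0^{N/(2p)}. \tag{3.6}$$

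Multiply $\bar x^k$ and $v$ by a common small positive number, so that all clock components of $\bar x^{-1}$ and of the vectors occurring in (A) have modulus less than 1.

**Step 4: The LCP.** Write $\xi$ for the variables used so far, and put three new variables $y$ in front of them. Let $M$ be the matrix of the quadratic form

$$\tfrac14y_3^2+\tfrac14(y_1-y_2+y_3)^2+2\eta\,y_3\,\ell'\xi+\xi'M^c\xi, \tag{3.7}$$

where $\eta>0$ is small. In case (F) extend $B$ by an identity of order 3, and in case (S) use the SOR matrix of $M$. Let $x^*$ have ones at the clock indices and zeros elsewhere, and put

$$q=-Mx^*,\qquad d=(1,1,0,\ldots,0)'.$$

Then $Md=0$ and $q'd=0$.

For each $N$, the couplings $\epsilon$ and then $\eta$ may be taken as small as we please. So $M$ and $B$ are as close as we please to block diagonal matrices. Their blocks are independent of $N$, except for the slow clock, which tends to $(B_*,M_*)$. All these blocks are regularly split. For the $y$-block in case (F) this holds because its spsd matrix has trace 1. Hence (2.2) holds with $\beta,\gamma$ independent of $N$.

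The $y$-block has a one-dimensional null space, and the other blocks are positive definite. By (3.4), the smallest eigenvalue of the slow clock is at least a constant times $1/N$. Consequently $M$ is spsd, its null space is spanned by $d$, and its other eigenvalues are at least $\mu:=c/N$, with $c>0$ independent of $N$. Thus

$$X^*=\{x^*+sd:\ s\ge0\}.$$

For $x\ge0$, the nearest point of the whole line $x^*+sd$ has $s=(y_1+y_2)/2\ge0$. So (2.3) holds for all $x\ge0$. This proves (i) and (ii), and Theorem 2.3 gives the lower bound in (iii).

**Step 5: The two limits.** Write the iterates as $x^*+(y,\xi)$, which removes $q$ from (2.1). The first three rows of $B$ vanish outside the $y$-block, and that block is lower triangular.

Suppose that $y=0$ and $\ell'\xi\ge0$, and that $\xi\to\xi^+$ is a strict step for $M^c$ with clock components of modulus less than 1. Then $x^*+(0,\xi^+)$ satisfies (2.1) with zero error, so it is the next exact iterate. By (B) and (3.6), the exact run from

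$$x^0:=x^*+(0,\bar x^{-1})$$

is therefore $x^k=x^*+(0,\bar x^{k-1})$. Hence $x^\infty(0)=x^*$.

For $j\ge1$ put $\alpha_j=\alpha_0(\rho/\Lambda)^j$, and consider the errors

$$h^1=\alpha_jB\begin{pmatrix}0\\v\end{pmatrix},\qquad h^k=0\quad(k\ge2). \tag{3.8}$$

By (A), the first iterate is $x^*+(0,\bar x^0+\alpha_jv)$, with the same $w^1$ as in the exact run. Define vectors that do not depend on $j$ by

$$\xi^0=\bar x^0+\alpha_0v,\qquad \xi^{k-lN}=\rho^{-l}T_{S_k}\cdots T_{S_1}(\bar x^0+\alpha_lv)\quad(l\ge1,\ 0\le k<N).$$

By (A) and (3.6), the vectors $\rho^j\xi^m$, $-jN\le m\le0$, form a strict run starting at $\bar x^0+\alpha_jv$. Their clock components have modulus less than 1. Since $\alpha_l\to0$, (B) shows that $\ell'\xi^m>0$ for all sufficiently negative $m$, whereas $\ell'\xi^0<0$. Let $m_0$ be the least index with $\ell'\xi^{m_0}<0$.

For all large $j$ the inexact run thus arrives at $x^*+(0,\rho^j\xi^{m_0})$. In the next step, the first three rows of (2.1) give

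$$y=(0,0,c_0\rho^j)',\qquad c_0:=\eta\,|\ell'\xi^{m_0}|/B_{33}>0.$$

In the step after that, the first row gives $w_1\ge c_0\rho^j/4$, because $C_{13}=1/4$ and the new value of $B_{11}y_1$ is nonnegative.

Now sum (2.5) over the whole run. We have $d\ge0$ and $w^k\ge0$. The form of the first two rows of $B$ gives $d'h^1=0$ and $d'B(x^0-x^*)=0$. Therefore

$$d'B\big(x^\infty(h)-x^\infty(0)\big)=\sum_{k\ge1}d'w^k\ge c_0\rho^j/4.$$

By (3.8), $|h|$ is a constant multiple of $(\rho/\Lambda)^j$. Letting $j\to\infty$ and using (3.6), we obtain

$$\theta(x^0)\le\frac{\log(1/\rho)}{\log(\Lambda/\rho)}\le\frac{8\pi p}{aN\log\Lambda_0}.$$

Since $\mu=c/N$ and $N$ is any large multiple of $P$, this is the upper bound in (iii). ∎

After a permutation of the variables, Theorems 2.3 and 3.4 yield a characterization of symmetry.

**COROLLARY 3.5.** *Let $B_*$ be positive definite. Consider all matrices $B=\operatorname{diag}(B_*,B_*,B_*,I)$ with $I$ of any order, all solvable LCPs with $M$ spsd for which $B$ gives a regular splitting, and all starting points. The following are equivalent:*

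*(a) $B_*$ is symmetric;*

*(b) $\|x^\infty(h)-x^\infty(0)\|=O(|h|)$ in every instance;*

*(c) the stability exponents of these instances have a positive lower bound.*

*Remark 3.6.* The errors (3.8) vanish after the first step, and for large $j$ they are arbitrarily small relative to that step. Hence neither the additional summability condition of [12] nor a relative error test excludes them. They can also be viewed as a change of the starting point $x^1$. So the map that sends a starting point to the limit of the *exact* algorithm is not Hölder continuous at $x^*+(0,\bar x^0)$ with any exponent above $c_2\mu$.

*Remark 3.7.* Theorem 3.4 is a worst-case statement about the exponent as $|h|\to0$. The problems and starting points are specially constructed, and we have not estimated $n$ or the factor $c_0$. Some degeneracy is unavoidable, since by Theorem 2.3 the exact limit must lie on the relative boundary of $X^*$.

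## 4. Conclusions.

Symmetry of $B$ is not needed for convergence under summable errors, but it governs how much those errors can move the limit. For a symmetric regular splitting, such as the block Jacobi splitting of [12], each further digit of accuracy in the total subproblem error guarantees a further digit of agreement with the exact limit. For projected SOR the asymptotic worst-case cost of that digit is of order $1/\mu$ digits, even when the dimension and the constants (2.2) are fixed. The same loss occurs when an arbitrarily small positive number is placed in three off-diagonal entries of an identity matrix, whose order depends on that number.

Two questions remain open. What is the least order for which projected Gauss–Seidel has a stability exponent below 1? And can $\theta(x^0)<1$ hold on a set of starting points of positive measure?
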